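\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pm}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\kext}{k_{\rm ext}}
\newcommand{\ngl}{\mathrm{neg}}
\newcommand{\bino}{\mathrm{bin}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar\varepsilon}

\begin{document}
\title{The Smallest Viable Patch in a Random Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A population that grows at the vertices of a graph and diffuses along its edges survives on a patch, all other vertices being sinks, when the Dirichlet eigenvalue of the patch is at most the reaction-to-diffusion ratio $\rho$. We ask how small a viable patch can be if it is chosen after the graph has been seen.

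We consider binomial random graphs of mean degree $d=np\ge c_0\log n$, where $c_0>1$ and $p$ is bounded away from $1$. We find the asymptotic size of the smallest viable patch whenever $\rho$ lies at least $C\sqrt d$ below the minimum degree. For fixed $p$ we find it at any fixed positive distance below the minimum degree as well. For $d\le n^{1-c}$, small patches are governed by the algebraic connectivity $a$. As $k$ grows, the least Dirichlet eigenvalue of a $k$-vertex patch descends towards $a$ along a staircase, with one step for each sphere around a vertex of low degree. We determine this staircase asymptotically for $k\ll n/\sqrt{d\log n}$, except at the junctions of the steps. When $d=(\log n)^{\gamma+o(1)}$ and $\eps$ is smaller than every power of $1/\log n$, it follows that the critical size at $\rho=a+\eps$ is $\min\{\eps^{-\gamma},n\}^{1+o(1)}$. This is the exponent of the classical critical patch size law in dimension $2\gamma$.
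\end{abstract}

\section{Introduction}

The critical patch size problem of Skellam \cite{Sk} and of Kierstead and Slobodkin \cite{KS} asks for the smallest region that sustains a population surrounded by hostile territory. In their model, known as KiSS, a region is viable when its principal Dirichlet eigenvalue is at most the ratio $\rho$ of the growth rate to the diffusivity. By the Faber--Krahn inequality, the best region in $\mathbb R^m$ is a ball, and
\begin{equation}\label{eq:kiss}
\text{critical volume}=C_m\,\rho^{-m/2}.
\end{equation}

Apollonio, Tora and Vergni \cite{ATV} studied the survival condition on the binomial random graph $\G(n,p)$ with $s$ sinks. They proved that the Dirichlet eigenvalue is asymptotic to $sp$ when $sp\gg\log n$ and $s/n$ stays away from $1$. Pirani and Sundaram \cite{PS} had obtained the same asymptotics in the connected regime for $s=o(\sqrt{np})$. In both results the sinks are placed independently of the graph, so the shape of the patch plays no role. We study the optimization behind \eqref{eq:kiss}:
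\begin{quote}
\emph{Given the random graph, how many vertices must be protected for the population to survive, and which ones?}
\end{quote}

Equivalently, we seek the least Dirichlet eigenvalue $\Lambda(k)$ of a set of $k$ vertices. This is a version of the spectral profile of Goel, Montenegro and Tetali \cite{GMT}. Faber--Krahn problems on regular trees were studied by Friedman \cite{Fr} and Pruss \cite{Pr}, and extreme eigenvalues over the principal submatrices of Wishart and Wigner-type matrices in \cite{CJL,DJPY}. For the Laplacian of $\G(n,p)$, the closest work concerns the spectrum of the whole matrix. Rivier \cite[Chapter~3]{Ri} related its lowest nonzero eigenvalues to the vertices of low degree, and Ducatez and Rivier \cite{DR} treated the disconnected regime. Campbell, Luh and O'Rourke \cite{CLO} found the fluctuations of the algebraic connectivity $a$ for fixed $p$. These results bear on $\Lambda$ through the elementary bounds $a(1-k/n)\le\Lambda(k)\le\delta$, where $\delta$ is the minimum degree. We know of no earlier determination of $\Lambda$ on the scales considered here.

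Two kinds of patches compete. Large patches, made of the vertices of lowest degree, give a critical size that is affine in $\rho$ (Theorem~\ref{thm:ext}). Small patches are essentially balls around a single vertex. Our main result, Theorem~\ref{thm:stairs}, shows that no other shape does asymptotically better. Let $c_0\log n\le d=np\le n^{1-c}$ with $c_0>1$, and put $N_j=\delta d^{j-1}$ and $N_0=1$. For fixed $\eta>0$, $(1+\eta)N_{j-1}\le k\le N_j$ and $k\ll n/\sqrt{d\log n}$, the theorem gives
\[
\Lambda(k)=a+\frac{N_j-k+o(N_j)}{(d-a)^{2j-1}}
\]
with high probability. The radius $j$ may grow with $n$, and the last term may be as small as a negative power of $n$.

Approximate eigenvectors supported on balls around vertices of extreme degree are a central tool of Alt, Ducatez and Knowles \cite{ADK1,ADK2}, and we borrow that idea. We build such vectors with the tree recursion of Abou-Chacra, Anderson and Thouless \cite{AAT}. We run the recursion at the random value $a$ and use the same vectors to decompose both the Fiedler vector and the ground state of an arbitrary patch. This gives the difference $\Lambda(k)-a$ far more precisely than we know either term.

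\section{Viable patches in random graphs}

We write $\#$ for cardinality, $[n]=\{1,\dots,n\}$, $\one_U$ for the indicator vector of $U$, $\e$ for the all ones vector, and $J=\e\e^\top$. A graph $G$ on $[n]$ has adjacency matrix $A$, degrees $d_y$, degree matrix $D$ and Laplacian $L=D-A$. Its minimum degree is $\delta$. The second smallest eigenvalue of $L$ is $a$, and a corresponding eigenvector orthogonal to $\e$ is a Fiedler vector.

A \emph{patch} is a nonempty set $U\subseteq[n]$. It defines the habitat with sink set $[n]\setminus U$, whose Dirichlet eigenvalue is
\[
\xi(U)=\min\{\phi^\top L\phi:\ \|\phi\|=1,\ \phi=0\text{ outside }U\}.
\]
The minimum is attained by a nonnegative vector. The patch is \emph{viable}, or healthy in the terminology of \cite{ATV}, if $\xi(U)\le\rho$. Set
\[
\Lambda(k)=\min_{\#U\le k}\xi(U),\qquad \kappa(\rho)=\min\{k:\Lambda(k)\le\rho\}.
\]
Thus $\kappa(\rho)$ is the size of the smallest viable patch. It is non-increasing, it is at most $n$ for $\rho\ge0$, and it equals $1$ exactly when $\rho\ge\delta$.

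From now on $G$ is sampled from $\G(n,p)$, $d=np$ and $q=1-p$. Below the connectivity threshold an isolated vertex makes $\kappa$ identically $1$. We therefore assume throughout that
\begin{equation}\label{eq:standing}
d\ge c_0\log n,\qquad q\ge c_1,\qquad\text{for constants }c_0>1,\ c_1>0.
\end{equation}
We use the scales
\[
\ell=\log n,\qquad \sigma=\sqrt{d\ell},\qquad \tau=\sqrt{d/\ell}\ \ge 1 .
\]
The letters $c,C$ denote positive constants that may change from line to line. We write $x\ll y$ for $x=o(y)$, and $x\asymp y$ for $cy\le x\le Cy$. An event holds \emph{whp} if its probability tends to $1$.

\subsection{Recall on concentration bounds}

For a binomial variable $Z$ of mean $M$ and $0<\theta<1$, the Chernoff bound reads
\[
\Pm(Z\le\theta M)\le e^{-(1-\theta+\theta\log\theta)M}\le e^{-(1-\theta)^2M/2}.
\]
Its upper tail version shows that whp all degrees are at most $Cd$ and the average degree is at most $d+\sqrt d$. Put $W=A-pJ$. For $d\ge\log n$ one has $\|A-\E A\|\le C\sqrt d$ whp; see \cite{FO} and \cite[Theorem~5.2]{LR}. Hence whp
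\begin{equation}\label{eq:norm}
L=D-W-pJ,\qquad \|W\|\le C_0\sqrt d .
\end{equation}
We also use Fiedler's inequality \cite{Fi}: $a\le\delta$ for every graph that is not complete.

\section{Results}

Define
\[
\Gamma=\sqrt{dq\log d},\qquad \kext(\rho)=\frac{d-\rho-\Gamma}{p},\qquad k_*=\kext(\delta).
\]
We shall see that whp $k_*\asymp\sigma/p=n\sqrt{\ell/d}$.

\begin{theorem}\label{thm:ext}
Assume \eqref{eq:standing}.
\begin{enumerate}[label={\rm(\roman*)}]
\item There is a constant $C$ such that whp $\kappa(\rho)=(1+o(1))\kext(\rho)$, uniformly for $0\le\rho\le\delta-C\sqrt d$.
\item If $p\in(0,1)$ and $\eta>0$ are fixed, then whp, uniformly for $0\le\rho\le\delta-\eta$,
\[
\kappa(\rho)=(1+o(1))\,\kext(\rho)\,\frac{p(\delta-\rho)}{1+p(\delta-\rho)}.
\]
\end{enumerate}
\end{theorem}

In the range treated in \cite{ATV}, a patch chosen without looking at the graph needs about $(d-\rho)/p$ vertices. The term $\Gamma$ is the gain from selecting vertices of low degree. For $p=1/2$ and fixed $t>0$, statement (ii) says that almost every graph on $[n]$ has
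\[
\kappa(\delta-t)=\big(\sqrt2-1+o(1)\big)\frac{t}{t+2}\sqrt{n\log n}.
\]

In sparser graphs, the passage from one vertex to $k_*$ vertices goes through intermediate scales. Put
\[
\Delta=d-a,\qquad N_0=1,\qquad N_j=\delta d^{j-1},\qquad \eps_j=\frac{N_j}{\Delta^{2j-1}}\quad(j\ge1).
\]
Whp $\Delta\asymp\sigma$, so that $\eps_1\asymp\tau$ and $\eps_{j+1}/\eps_j\asymp1/\log n$.

\begin{theorem}\label{thm:stairs}
Assume \eqref{eq:standing} and $d\le n^{1-c_2}$ for a constant $c_2>0$. Fix $\eta>0$, and let $j=j(n)\ge1$ be integers with $d^{j-1}\ll n/\sigma$. Then whp, uniformly over the integers $k$ with
\[
(1+\eta)N_{j-1}\le k\le\min\{N_j,(1-\eta)k_*\},
\]
one has
\begin{equation}\label{eq:stairs}
\Lambda(k)=a+\frac{N_j-k+o(N_j)+O(k^2/k_*)}{\Delta^{2j-1}}.
\end{equation}
This value is attained, within the stated error, by a subset of the ball of radius $j$ around one vertex of degree $\delta+o(\sigma)$.
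\end{theorem}

So each vertex of the $j$-th sphere lowers the eigenvalue by about $\Delta^{1-2j}$, and the full sphere removes almost all of the remaining distance to $a$. The term $O(k^2/k_*)$ is absorbed in $o(N_j)$ if $k\ll k_*$ or $k\ll N_j$. Inverting \eqref{eq:stairs} gives the critical patch size.

\begin{corollary}\label{cor}
Assume \eqref{eq:standing} and $d\le n^{1-c_2}$.
\begin{enumerate}[label={\rm(\roman*)}]
\item For every sequence $k\ll n/\sigma$, whp $k<\kappa(a)\le(1+o(1))k_*$.
\item Let $d=n^\beta$, where $\beta\in(0,1)$ is fixed and $1/\beta-1/2$ is not an integer. Put $j_*=\lceil1/\beta-1/2\rceil$ and fix $\eta\in(0,1)$. Then whp, uniformly in $\rho$,
\[
\kappa(\rho)=(1+o(1))\times\begin{cases}
N_j\Big(1-\dfrac{\rho-a}{\eps_j}\Big)&\text{if }(1+\eta)\eps_{j+1}\le\rho-a\le(1-\eta)\eps_j,\ \ 1\le j<j_*,\\[2mm]
\kext(\rho)&\text{if }0\le\rho\le a+(1-\eta)\eps_{j_*}.
\end{cases}
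\]
\item Let $d=(\log n)^{\gamma+o(1)}$ with $\gamma\ge1$ fixed. For every positive sequence $\eps$ with $\log(1/\eps)/\log\log n\to\infty$, whp
\[
\kappa(a+\eps)=\min\{\eps^{-\gamma},n\}^{1+o(1)}.
\]
\end{enumerate}
\end{corollary}

For instance, if $d=n^{1/3}$, then as $\rho$ decreases the critical size rests successively near $1$, $n^{1/3}$, $n^{2/3}$ and $(\sqrt2-1/\sqrt3)\,n^{5/6}\sqrt{\log n}$, before its affine growth becomes visible. For polylogarithmic $d$ the number of steps diverges, and they merge into the power law (iii). This is \eqref{eq:kiss} with $\rho-a$ in place of $\rho$ and $m=2\gamma$. In particular, for $d=c_0\log n$ the exponent is that of the plane.

\section{Proofs}

Every subsequence has a further subsequence along which either $d=n^{o(1)}$ or $d\ge n^c$. We may therefore assume that one of these alternatives holds. We begin with two lemmas on the degrees. The first is standard (compare \cite[Chapter~3]{Bo}).

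\begin{lemma}\label{lem:deg}
Let $b$ and $\Phi$ be the mass function and the distribution function of $\bino(n-1,p)$. Let $m_0$ be the least integer with $n\Phi(m_0)\ge1$, and put $\Delta_0=d-m_0$.
\begin{enumerate}[label={\rm(\roman*)}]
\item One has $m_0\ge cd$ and $\Delta_0\asymp\sigma$. For $0\le t\le c\ell$,
\[
ce^{ct}\le n\Phi(m_0+t\tau)\le Ce^{Ct},\qquad n\Phi(m_0-t\tau)\le Ce^{-ct}.
\]
\item Let $m\ge cd$ be an integer with $d-m\asymp\sigma$. Then $\Phi(m)\asymp\tau b(m)$. The number of vertices of degree at most $m$ in a fixed set has variance at most $M+CM^2\ell/n$, where $M$ is its mean. If $d\ge n^c$, then $\Phi(m)=n^{o(1)}e^{-(d-m)^2/(2dq)}$.
\item If $\omega\to\infty$, then whp $|\delta-m_0|\le\omega\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $c_0>1$, the Chernoff bound gives $m_0\ge cd$ and $\Delta_0\le C\sigma$. We have
\begin{equation}\label{eq:ratio}
\frac{b(m)}{b(m-1)}=1+\frac{d-m}{mq},
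\end{equation}
and $b\asymp d^{-1/2}$ at the mode. Hence $b(m)\ge cd^{-1/2}e^{-C(d-m)^2/d}$ for $d/2\le m\le d$, which gives $\Delta_0\ge c\sigma$.

The ratio \eqref{eq:ratio} decreases in $m$, and in the range of (ii) it exceeds $1$ by an amount of order $1/\tau$. Comparison with a geometric series gives $\Phi(m)\le C\tau b(m)$, and the last $\lfloor\tau\rfloor$ terms of the sum give $\Phi(m)\ge c\tau b(m)$. In particular $n\Phi(m_0)\asymp1$. Multiplying the ratios \eqref{eq:ratio} now proves (i). When $d\ge n^c$, so that $\sigma=o(d)$, it also proves the last formula of (ii).

Conditioning on the edge $xy$ shows that the events $d_x\le m$ and $d_y\le m$ have covariance
\[
pq\,\Pm\big(\bino(n-2,p)=m\big)^2\le Cp\,\Phi(m)^2/\tau^2=C\Phi(m)^2\ell/n.
\]
This proves the variance bound. Statement (iii) follows from (i) and (ii) by the Markov and Chebyshev inequalities.
\end{proof}

Fix $\nu\in(0,1/100]$. When $d\le n^{1-c_2}$, we also require $\nu\le c_2/4$. By Lemma~\ref{lem:deg} there is $\eta_0>0$ with $\Phi(m_0+\eta_0\sigma)\le n^{\nu-1}$. Set
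\[
Y=\{y:d_y\le m_0+\eta_0\sigma\}.
\]
Whp $\#Y\le n^{2\nu}$, and $d_y-\delta\ge c\sigma$ for all $y\notin Y$.

\begin{lemma}\label{lem:sum}
Whp $pk_*\asymp\sigma$. Moreover, for fixed $C$, whp
\[
p\sum_{y\in U}\frac1{w_y}\le(1+o(1))\frac{\#U}{\kext(\rho)}+o(1),
\]
uniformly over $0\le\rho\le\delta$, $U\subseteq[n]$ and numbers $w_y\ge\max\{d_y-\rho-C\sqrt d,\ pn^{1/10}\}$.
\end{lemma}

\begin{proof}
If $d=n^{o(1)}$, then $\Gamma=o(\sigma)$. If $d\ge n^c$, then Lemma~\ref{lem:deg} gives $d-\delta=(1+o(1))\sqrt{2dq\ell}$, while $\Gamma\le\sqrt{dq\ell}$. In both cases $pk_*\asymp\sigma$.

Fix a small $\eta>0$, and let $Z=\{y:d_y\le d-\Gamma-\eta\sigma\}$. In the first case the Chernoff bound gives $\E\#Z\le n^{1-c\eta^2}$. In the second, Lemma~\ref{lem:deg}(ii) gives $\E\#Z\le n^{1-c\eta^2}d^{-1/2}$. Thus whp $\#Z=o(\sigma/p)$.

The vertices of $Y$ contribute at most $n^{2\nu-1/10}$ to the left side of the inequality. Those of $Z\setminus Y$ contribute at most $Cp\#Z/\sigma=o(1)$. Every other vertex has $w_y\ge(1-C\eta)p\kext(\rho)$, because $p\kext(\rho)\ge pk_*\ge c\sigma$. Since $\eta$ is arbitrary, the lemma follows.
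\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:ext}]
\emph{Proof of} (i). Let $\rho\le\delta-(C_0+1)\sqrt d$, and put $w_y=d_y-\rho-C_0\sqrt d\ge\sqrt d$. For $\phi$ supported on $U$, \eqref{eq:norm} and the Cauchy--Schwarz inequality give
\[
\phi^\top(L-\rho)\phi\ge\Big(1-p\sum_{y\in U}\frac1{w_y}\Big)\sum_yw_y\phi(y)^2 .
\]
By Lemma~\ref{lem:sum}, for fixed $\eta>0$ no patch with $\#U\le(1-\eta)\kext(\rho)$ is viable.

Conversely, let $k=\lceil(1+\eta)\kext(\rho)\rceil$. We may assume that $k<n$. Let $U$ consist of $k$ vertices of lowest degree, and let $\bar d$ be their average degree. The test vector $\one_U$ gives $\xi(U)\le\bar d-pk+C_0\sqrt d$. So $U$ is viable if
\begin{equation}\label{eq:avg}
\bar d\le d-\Gamma+\tfrac\eta2p\kext(\rho).
\end{equation}
If $\Gamma\le\frac\eta4p\kext(\rho)$, this follows from $\bar d\le d+\sqrt d$. Otherwise $\Gamma\asymp\sigma$, so $d\ge n^c$ and $k=O(\sigma/p)=n^{1+o(1)}d^{-1/2}$. For each fixed $\eta'\in(0,1)$, Lemma~\ref{lem:deg}(ii) shows that whp $n^{1+o(1)}d^{-(1-\eta')^2/2}\gg k$ vertices have degree at most $d-(1-\eta')\Gamma$. Taking $\eta'$ small gives \eqref{eq:avg}.

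\smallskip
\emph{Proof of} (ii). By (i), we may assume that $t=\delta-\rho$ lies in $[\eta,C\sqrt d]$. Then $\kext(\rho)=(1+o(1))k_*$. Take $\omega=\log\log n$. Conditioning on the edge $xy$ and using Lemma~\ref{lem:deg}, we see that the expected number of pairs $x\ne y$ with $|d_x-m_0|\le\omega\tau$ and $|d_y-d_x|\le n^{0.4}$ is at most $e^{C\omega}n^{0.4}/\tau=o(1)$. So whp one vertex $x$ has degree $\delta$, and all others have degree at least $\delta+n^{0.4}$.

Let $\#U\le k_*$, and let $\phi=\alpha\one_{\{x\}}+u$ be a nonzero nonnegative vector supported on $U$, with $u(x)=0$. The $Y\times U$ block of $W$ has Frobenius norm at most $\sqrt{\#Y\#U}\le n^{0.3}$. Therefore
\[
|u^\top Wu|\le 3n^{0.3}\|u\|^2+C_0\sqrt d\,\|u\one_{Y^c}\|^2=o(1)\sum_y(d_y-\rho)u(y)^2.
\]
Put $m=\e^\top u$. Since $u\ge0$, we have $(Au)(x)\le m$. By Cauchy--Schwarz and Lemma~\ref{lem:sum}, there is a positive $\theta=\#U/k_*+o(1)$ such that
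\[
\phi^\top(L-\rho)\phi\ge t\alpha^2-2\alpha m+p(1/\theta-1)m^2 .
\]
The form on the right is positive definite if $\theta<pt/(1+pt)$. This proves the lower bound.

For the upper bound, fix $\eta'\in(0,1)$. Condition on the neighborhood of a given vertex of degree at least $cd$, and apply Lemma~\ref{lem:deg}(ii) to the graph on the other vertices. Except with probability $O(n^{-1/2})$, at least $n^{(1+\eta')/2}$ of the neighbors have degree at most $d-(1-\eta')\Gamma$. The expected number of vertices with degree within $\omega\tau$ of $m_0$ is at most $e^{C\omega}$, so whp this conclusion holds for $x$. Let $R$ consist of $k=O(k_*)$ such neighbors of $x$, and let $\phi=\one_{\{x\}}+(t/k)\one_R$. By \eqref{eq:norm},
\[
\phi^\top(L-\rho)\phi\le-t+pt^2\Big((1+C\eta')\frac{k_*}k-1\Big).
\]
This is nonpositive once $k\ge(1+C\eta')k_*\,pt/(1+pt)$, and $\eta'$ is arbitrary.
\end{proof}

We now work under the hypotheses of Theorem~\ref{thm:stairs}. Put
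\[
h=j-1,\qquad\mu=pd^h,\qquad\beps=d^j\Delta_0^{1-2j},\qquad\vartheta=\max\Big\{\frac1{\log d},\frac{d^h\sigma}n\Big\}\to0 .
\]
We shall use repeatedly that
\begin{equation}\label{eq:scales}
\frac{\max\{h,1\}}\ell\le\vartheta,\qquad\mu\le\vartheta\tau,\qquad d^j=n\mu,\qquad p\Big(\frac d{\Delta_0}\Big)^{2h}=O(\vartheta\beps),\qquad 1+c\le\frac d{\Delta_0}\asymp\tau .
\end{equation}
The symbol $\ngl$ stands for a quantity that is $O(\vartheta^c)$ for some $c>0$. We write $x\lesssim y$ for $x\le\vartheta^{-o(1)}y$. Set
\[
\omega=\log\log\log(1/\vartheta),\qquad X=\{x:d_x\le m_0+3\omega\tau\}\subseteq Y.
\]
By Lemma~\ref{lem:deg}, whp $1\le\#X\le K$, where $K=e^{C\omega}$. The sequence $\omega$ grows so slowly that $e^K\lesssim1$. Finally, define
\[
V(y)=d_y-a,\qquad Q(u)=u^\top(L+pJ-a)u=\sum_yV(y)u(y)^2-u^\top Wu .
\]
Whp $V\ge2\omega\tau$ outside $X$ and $V\ge c\sigma$ outside $Y$. For vectors vanishing on $X$, write $\|u\|_V^2=\sum_{y\notin X}V(y)u(y)^2$, and define $\|u\|_{1/V}$ in the same way with $1/V$.

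\begin{lemma}\label{lem:form}
Whp the following hold.
\begin{enumerate}[label={\rm(\roman*)}]
\item The set $Y$ spans no edge, and every vertex has at most $C$ neighbors in $Y$.
\item The form $Q$ is positive semidefinite and vanishes on Fiedler vectors.
\item One has $\delta-C\tau\le a\le\delta$ and $(\Delta/\Delta_0)^j=1+\ngl$. In particular $\eps_j\asymp\beps$.
\item Uniformly over $u$ vanishing on $X$, $Q(u)=(1+o(1))\|u\|_V^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $rp\to0$, the distribution function of $\bino(n-r,p)$ is at most $q^{-r}\Phi\le2\Phi$. So the expected number of edges in $Y$ is $O(nd\,n^{2\nu-2})=o(1)$. The expected number of vertices with at least $m$ neighbors in $Y$ is $O(n(dn^{\nu-1})^m)$, which is $o(1)$ for a large constant $m$. This proves (i).

The matrix $L+pJ$ agrees with $L$ on $\e^\perp$ and has eigenvalue $d>a$ on $\e$, which proves (ii).

Write $u=u_1+u_2$, with $u_1$ supported on $Y$ and $u_2$ on $Y^c$. On $Y\times Y$ we have $W=-pJ$. Hence
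\[
u^\top(D-W-\delta)u\ge c\sigma\|u_2\|^2-2C_0\sqrt d\,\|u_1\|\|u_2\|\ge-C\tau\|u_1\|^2 .
\]
So $a\ge\delta-C\tau$. Consequently $\Delta/\Delta_0=1+O(\omega/\ell)$, and (iii) follows from \eqref{eq:scales}. Finally,
\[
|u^\top Wu|\le p\#Y\|u_1\|^2+C\sqrt{\sigma\tau}\,\big(\|u_1\|\|u_2\|+\|u_2\|^2\big).
\]
Here $p\#Y=o(1)$. If $u$ vanishes on $X$, then $\|u\|_V^2\ge2\omega\tau\|u_1\|^2+c\sigma\|u_2\|^2$, and (iv) follows.
\end{proof}

Let $B$ be the set of vertices at distance at most $h$ from $X$, and call this distance the \emph{depth}. Join each vertex of $B\setminus X$ to its \emph{parent}, its least-labelled neighbor of smaller depth. This gives a forest on $B$ with one tree $T_x$ for each root $x\in X$. Let $F$ be the set of vertices of depth $h$, and put $F_x=F\cap T_x$. Let $A'$ be the adjacency matrix of the edges of $G$ that are not in the forest.

Define the non-increasing function
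\[
\chi(m)=\frac{\Delta_0}{\max\{m-m_0-2\omega\tau,\ \tau\}}\le C\ell .
\]
For $y\in B$ of depth $i$, let $z$ run over the $i$ non-root vertices of the forest path to $y$, and put
\[
\Pi(y)=\prod_z\chi(d_z),\qquad\zeta(y)=\frac1{\Delta_0}\sum_z(d_z-d+2\omega\tau),\qquad\hat f(y)=\Delta_0^{-i}\Pi(y).
\]
Set $\hat f=0$ outside $B$. Let $v_x$ be the vector equal to $W\one_{F_x}$ outside $B$ and to $0$ on $B$. Let $R_x$ be the set of vertices outside $B$ that have exactly one neighbor in $B$, this neighbor being in $F_x$. The sets $R_x$ are disjoint.

The next lemma contains all the remaining probability. None of its quantities involves $a$.

\begin{lemma}\label{lem:forest}
Whp the following hold for all $x,x'\in X$.
\begin{enumerate}[label={\rm(\alph*)}]
\item For $1\le i\le h$, the tree $T_x$ has $(1+\ngl)d_xd^{i-1}$ vertices of depth $i$.
\item $\sum_{y\in F}\big[(\Pi(y)-1)_+^2+\zeta(y)^2\big]=\ngl\cdot d^h$ and $\sum_{y\notin X}\hat f(y)^2=\ngl$.
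\item Each of the following five quantities is $\ngl\cdot\beps$:
\begin{gather*}
p\|\hat f\|_1^2,\qquad\tau p\|\hat f\one_{B\setminus F}\|_1^2,\qquad\hat f^\top A'\hat f,\qquad\frac1{\Delta_0}\sum_{y\in B\setminus X}\chi(d_y)(A'\hat f)(y)^2,\\
\frac1\tau\sum_{y\in Y\setminus B}\big[(A\hat f)(y)^2+\Delta_0^{-2h}(A\one_F)(y)^2\big].
\end{gather*}
\item $v_x^\top v_{x'}=(\one_{x=x'}+\ngl)d_xd^h$ and $\sum_yv_x(y)^2(d_y-d)^2=\ngl\cdot\sigma^2d^j$.
\item If $\mu<\vartheta^{1/4}$, then $\|v_x-\one_{R_x}\|^2=\ngl\cdot d^j$. Otherwise $\|v_x\one_U\|^2=\ngl\cdot d^j$ for all $U$ with $\#U\le C\sqrt\vartheta\,n$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Conditioning.} Fix a set of at most $K$ vertices, and prescribe their degrees in $[m_0-\omega\tau,m_0+3\omega\tau]$. Let $\Pm_0$ be the law of $G$ given that this set spans no edge and has these degrees. The probabilities of all such conditioning events sum to at most
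\[
\sum_{m\ge0}\frac{(2n\Phi(m_0+3\omega\tau))^m}{m!}\lesssim1 .
\]
It therefore suffices to prove (a)--(e) with $\Pm_0$-probability $1-\ngl$, uniformly, with the fixed set in the role of $X$. In the rest of this proof, $X$ denotes that set.

Under $\Pm_0$ the edges avoiding $X$ keep their law. The neighborhoods of the roots are uniform subsets of $[n]\setminus X$ of the prescribed sizes, independent of each other and of those edges. Since $d_x\le(n-K)p$, any $m$ given edges are all present with probability at most $p^m$. By Markov's inequality, an upper bound with a factor $\ngl$ on a nonnegative variable need only be proved in expectation.

\smallskip
\emph{Proof of} (a). The expected number of vertices adjacent to two roots is at most $K^2pd$. This settles $i=1$. Suppose that the forest has been exposed to depth $i\ge1$, and that $T_x$ has $n_i\asymp d^i$ vertices there. Each unreached vertex joins $T_x$ at depth $i+1$ independently. So $n_{i+1}$ is binomial with mean $dn_i(1+O(Kd^{i+1}/n))$. By Chebyshev's inequality, its relative deviation exceeds $d^{-i/4}$ with probability $O(d^{-i/2})$. Summed over $1\le i<h$, the errors and the probabilities are both $\ngl$.

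\smallskip
\emph{A counting bound.} Let $Z\sim\bino(n-r,p)$ with $1\le r\le4\ell$. Then
\begin{equation}\label{eq:moments}
\E\chi(Z)^m=1+O(\omega/\ell),\qquad m=1,2,3.
\end{equation}
Indeed, write $Z-m_0-2\omega\tau=\Delta_0(1+\theta)$. Then $\E\theta=O(\omega/\ell)$ and $\E\theta^2=O(1/\ell)$. If $Z>m_0+\eta_0\sigma$, then $1+\theta\ge c$ and $\chi(Z)^m=1-m\theta+O(\theta^2)$. The complementary event has probability at most $2n^{\nu-1}$, and on it $\chi\le C\ell$.

Consider $m\le3$ distinct vertices $y_1,\dots,y_m$ of prescribed depths $i_1,\dots,i_m$, such that $s$ prescribed pairs among them are joined by non-forest edges. Give this configuration a weight that is a product of at most three factors, each of the form $\Pi(y_t)$, or $\chi(d_{y_t})$ with $y_t\notin X$. We claim that
\begin{equation}\label{eq:count}
\E_0\sum_{y_1,\dots,y_m}\text{weight}\ \lesssim\ d^{i_1+\dots+i_m}p^s .
\end{equation}
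To see this, fix the shape of the union of the forest paths to the $y_t$, and suppose that it has $E$ edges. There are at most $K^3n^E$ ways to label it. Each labelling is present, together with the $s$ extra edges, with probability at most $p^{E+s}$. In the weight, replace each degree by the number of neighbors outside $X$ and outside the union. This can only increase the weight. The new variables are independent binomials, independent also of the required edges. By \eqref{eq:moments}, the expected weight is at most $(1+C\omega/\ell)^{3h}\le2$. Finally, add the paths one at a time. A path can share exactly $t$ initial edges with its predecessors in $O(1)$ ways, and doing so lowers $E$ by $t$. So the sum of $d^E$ over all shapes is $O(d^{i_1+\dots+i_m})$, which proves \eqref{eq:count}.

The same argument applies when $y_1$ is required to lie in $Y\setminus B$ instead of having a given depth. There are $n$ labels for $y_1$, and its degree condition has probability at most $2n^{\nu-1}$. Thus $d^{i_1}$ is replaced by $n^\nu$.

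\smallskip
\emph{Proof of} (b). The expected number of paths of length $h$ that start in $X$ and then avoid it is at most $Kd^h$. Condition on the presence of one of them. Replacing degrees as above and using \eqref{eq:moments} for $m=1,2$ gives $\E_0(\Pi-1)_+^2=O(\omega h/\ell)$. Up to $O(Kh)$, the sum of the degrees of its non-root vertices is a sum of independent edge indicators with coefficients at most $2$ and mean $hd+O(Kh)$. Hence
\[
\E_0\zeta^2\le C\,\frac{hd+h^2(\omega\tau+K)^2}{\Delta_0^2}\lesssim\vartheta .
\]
This proves the first bound. By \eqref{eq:count}, the second sum has expectation $\lesssim\sum_{i\ge1}(d/\Delta_0^2)^i=O(1/\ell)$.

\smallskip
\emph{Proof of} (c). Expand the squares and apply \eqref{eq:count}. All sums over depths are geometric, since $d/\Delta_0\ge1+c$. The first and third quantities have expectation $\lesssim p(d/\Delta_0)^{2h}$. The second has expectation $\lesssim\tau p(d/\Delta_0)^{2h-2}$. Adjacent vertices differ in depth by at most one, so the fourth has expectation
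\[
\lesssim\frac p{\Delta_0}\sum_{i\le h}d^{\,i+\min\{i+1,h\}}\Delta_0^{-2i}+\frac{p^2d^h}{\Delta_0}\Big(\frac d{\Delta_0}\Big)^{2h}\lesssim p\Big(\frac d{\Delta_0}\Big)^{2h}\Big(\frac{1+\mu}{\Delta_0}+\frac{\Delta_0}d\Big).
\]
All four bounds are $\lesssim\vartheta\beps$ by \eqref{eq:scales}. A vertex outside $B$ has no neighbor in $B\setminus F$. So the fifth quantity has expectation
\[
\lesssim n^\nu(\mu+\mu^2)\Delta_0^{-2h}/\tau\le Cn^{\nu-1}(1+\mu)\ell\,\beps\le n^{-1/3}\beps .
\]

\smallskip
\emph{Proof of} (d) \emph{and} (e). For $y\notin B$, let $t_x(y)$ be its number of neighbors in $F_x$, so that $v_x(y)=t_x(y)-p\#F_x$. If $h\ge1$, condition on the edges meeting $B\setminus F$. They determine the forest, which we may assume satisfies (a). The $t_x(y)$ are then independent $\bino(\#F_x,p)$ variables. If $h=0$, they are Bernoulli variables of mean at most $p=\mu$, independent for different $x$. In both cases $t_x(y)$ is independent of $d_y-t_x(y)$, and
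\[
\E_0v_x(y)^2\le C\mu,\qquad\E_0v_x(y)^4\le C(\mu+\mu^2),\qquad\E_0\big(d_y-d-v_x(y)\big)^2\lesssim d .
\]
Thus $\E_0\sum_yv_x(y)^2(d_y-d)^2\lesssim n\mu d=\sigma^2d^j/\ell$, which gives the second part of (d).

If $h\ge1$, then $v_x^\top v_{x'}$ has mean $\one_{x=x'}(n-\#B)\#F_x\,pq$ and variance at most $Cn(\mu+\mu^2)=O(d^{2j-1})$. The first part of (d) follows from (a) and Chebyshev's inequality. If $h=0$, then $v_x$ differs from the indicator of the neighborhood of $x$ by a vector of squared norm at most $pd$. Two such neighborhoods share at most $pd$ vertices on average, and the first part of (d) follows again.

Suppose that $\mu<\vartheta^{1/4}$. If $y$ has at most one neighbor in $F$, then $|v_x(y)-\one_{R_x}(y)|\le C\mu$. The event that it has two or more contributes $\lesssim\mu^2$ to the expected square of this difference. Hence $\E_0\|v_x-\one_{R_x}\|^2\lesssim n\mu^2=\mu d^j$. If $\mu\ge\vartheta^{1/4}$, then
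\[
\|v_x\one_U\|^4\le C\sqrt\vartheta\,n\sum_yv_x(y)^4 .
\]
The right side does not depend on $U$, and its expectation is at most $C\sqrt\vartheta\,(1+1/\mu)d^{2j}=\ngl\cdot d^{2j}$.
\end{proof}

We can now construct the trial vectors.

\begin{lemma}\label{lem:trial}
Whp there are vectors $f_x$, $x\in X$, supported on $T_x$ and with $f_x(x)=1$, that have the following properties. For $\alpha\in\mathbb R^X$, put $f=\sum_x\alpha_xf_x$. Let $r$ equal $-(L+pJ-a)f$ outside $X$ and $0$ on $X$, and write $r_x$ when $f=f_x$. Uniformly in $\alpha$ and in the integers $0\le k\le\min\{N_j,k_*\}$:
\begin{enumerate}[label={\rm(\roman*)}]
\item $\|f\one_{X^c}\|=o(\|\alpha\|)$, \ $p(\e^\top f)^2=o(\eps_j)\|\alpha\|^2$, \ and $Q(f)=\sum_x\alpha_x^2Q(f_x)+o(\eps_j)\|\alpha\|^2$.
\item $\|r\|_{1/V}^2=(1+o(1))\eps_j\|\alpha\|^2$.
\item If $\#U\le k$, then $\|r\one_{U\cup B}\|_{1/V}^2\le(k+o(N_j))\Delta^{1-2j}\|\alpha\|^2$.
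\item For each $x\in X$ there is $R\subseteq R_x$ with $\#R\le k$ and $\|r_x\one_R\|_{1/V}^2\ge(k-o(N_j))\Delta^{1-2j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Starting from the leaves of the forest, define for $z\in B\setminus X$
\[
g(z)=\Big(V(z)-\sum_{z'\text{ child of }z}g(z')\Big)^{-1}.
\]
By induction, $1/V(z)\le g(z)\le1/(V(z)-C_1\tau)\le2/V(z)$ for a constant $C_1$. Indeed, if this holds for the children of $z$, then Lemma~\ref{lem:form}(i) bounds their sum by $C/(\omega\tau)+Cd/\sigma\le C_1\tau$. Since $m_0-2\omega\tau\le a\le m_0+\omega\tau$, and $1/t\ge e^{1-t}$ for $t>0$, we obtain
\begin{equation}\label{eq:g}
\exp\Big(-\frac{d_z-d+2\omega\tau}{\Delta_0}\Big)\le\frac{\Delta_0}{V(z)}\le\Delta_0\,g(z)\le\chi(d_z).
\end{equation}

For $y\in T_x$, let $f_x(y)$ be the product of $g$ over the non-root vertices of the path to $y$. By \eqref{eq:g}, $0\le f_x\le\hat f$, and $e^{-\zeta}\le\Delta_0^hf_x\le\Pi$ on $F_x$. Lemma~\ref{lem:forest}(b) therefore gives
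\begin{equation}\label{eq:flat}
\|f_x\one_{F}-\Delta_0^{-h}\one_{F_x}\|^2=\ngl\cdot d^h\Delta_0^{-2h}.
\end{equation}
For $x\ne x'$ we have $f_x^\top(L+pJ-a)f_{x'}=-f_x^\top A'f_{x'}+p\|f_x\|_1\|f_{x'}\|_1$. So (i) follows from Lemma~\ref{lem:forest}(b) and (c).

The recursion says that, for $z\notin X$, the sum of $f_x$ over the forest neighbors of $z$ equals $V(z)f_x(z)$. Thus $r_x=(A'-pJ)f_x$ outside $X$. We claim that
\begin{equation}\label{eq:residual}
\sum_{y\notin X}\big(V(y)^{-1/2}r_x(y)-\Delta^{1/2-j}v_x(y)\big)^2=\ngl\cdot\beps .
\end{equation}

On $(B\cup Y)\setminus X$ we bound the two terms separately. We have $r_x^2\le2(A'\hat f)^2+2p^2\|\hat f\|_1^2$. Also $1/V(y)\le\chi(d_y)/\Delta_0$ on $B\setminus X$, and $1/V\le1/\tau$ on $Y\setminus B$. Moreover,
\begin{equation}\label{eq:small}
p\sum_{y\in(B\cup Y)\setminus X}\frac1{V(y)}\le\frac{p\#Y}\tau+\frac{Cp\#B}\sigma=o(1).
\end{equation}
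By the first, fourth and fifth bounds of Lemma~\ref{lem:forest}(c), the sum of $r_x^2/V$ over this set is $\ngl\cdot\beps$. The vector $v_x$ vanishes on $B$, and on $Y\setminus B$ it satisfies $v_x^2\le2(A\one_F)^2+C\mu^2$. Its contribution is $\ngl\cdot\beps$, by the fifth bound and because $\mu\#Y/n=\ngl$.

Outside $B\cup Y$ we have $V\ge c\sigma$ and
\[
r_x=W(f_x\one_F)-p\|f_x\one_{B\setminus F}\|_1\,\e .
\]
We make four replacements in $V^{-1/2}r_x$, each of squared norm $\ngl\cdot\beps$. First, drop the constant term, using the second bound of Lemma~\ref{lem:forest}(c) and $np/\sigma=\tau$. Second, replace $W(f_x\one_F)$ by $\Delta_0^{-h}v_x$, using \eqref{eq:norm} and \eqref{eq:flat}. Third, replace $V^{-1/2}$ by $\Delta^{-1/2}$, using Lemma~\ref{lem:forest}(d) and
\[
|V(y)^{-1/2}-\Delta^{-1/2}|\le C\sigma^{-3/2}|d_y-d|.
\]
Last, replace $\Delta_0^{-h}$ by $\Delta^{-h}$, using Lemma~\ref{lem:form}(iii). This proves \eqref{eq:residual}.

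Since $\#X\lesssim1$, errors of size $\ngl$ remain so in linear combinations over $X$. Also $d_xd^h=(1+\ngl)N_j$. So (ii) follows from \eqref{eq:residual} and Lemma~\ref{lem:forest}(d).

If $\mu<\vartheta^{1/4}$, Lemma~\ref{lem:forest}(e) lets us replace $v_x$ by $\one_{R_x}$ in \eqref{eq:residual}. The sets $R_x$ are disjoint, avoid $B$, and have $(1+o(1))N_j$ elements by (d). This gives (iii). It also gives (iv), with any $R\subseteq R_x$ of size $\min\{k,\#R_x\}$.

Suppose instead that $\mu\ge\vartheta^{1/4}$. We have $k^2\le N_jk_*\le(\vartheta\tau n)(Cn/\tau)$, so $k\le C\sqrt\vartheta\,n=o(N_j)$. Then (iii) follows from \eqref{eq:residual} and Lemma~\ref{lem:forest}(e), and (iv) holds with $R=\emptyset$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:stairs}]
Any vector $\phi$ can be written as $\phi=f+u$, where $\alpha=\phi|_X$, $f=\sum_x\alpha_xf_x$, and $u$ vanishes on $X$. By Lemma~\ref{lem:form}(iv),
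\begin{equation}\label{eq:expand}
Q(f+u)=Q(f)-2r^\top u+(1+o(1))\|u\|_V^2 .
\end{equation}
Take $u=r/V$ and use $Q\ge0$. Lemma~\ref{lem:trial}(ii) then gives, for every $\alpha$,
\begin{equation}\label{eq:Qlow}
Q(f)\ge(1-o(1))\eps_j\|\alpha\|^2 .
\end{equation}
Next let $\phi$ be a Fiedler vector. Then $Q(\phi)=0$, and $\alpha\ne0$ by Lemma~\ref{lem:form}(iv). Completing the square in \eqref{eq:expand} shows that $Q(f)\le(1+o(1))\eps_j\|\alpha\|^2$ for this $\alpha$. By Lemma~\ref{lem:trial}(i), some $x\in X$ satisfies
\begin{equation}\label{eq:Qup}
Q(f_x)\le(1+o(1))\eps_j .
\end{equation}

\smallskip
\emph{Upper bound.} By Lemma~\ref{lem:forest}(a), $\#T_x=(1+o(1))N_{j-1}$. This is at most $k$, and it is $o(N_j)$. Apply Lemma~\ref{lem:trial}(iv) with $k-\#T_x$ in place of $k$, and let $\phi=f_x+\one_Rr_x/V$. This vector is supported on $T_x\cup R$, a set of at most $k$ vertices within distance $j$ of $x$. By \eqref{eq:expand} and \eqref{eq:Qup},
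\[
0\le Q(\phi)\le(N_j-k+o(N_j))\Delta^{1-2j}.
\]
Since $\phi^\top(L-a)\phi\le Q(\phi)$ and $\|\phi\|\ge1$, the right side also bounds $\xi(T_x\cup R)-a$. Note that $d_x\le\delta+4\omega\tau=\delta+o(\sigma)$.

\smallskip
\emph{Lower bound.} Let $\phi=f+u$ be supported on an arbitrary set $U$ with $\#U\le k$. Then $u$ is supported on $(U\cup B)\setminus X$. Lemma~\ref{lem:trial}(iii) gives
\[
|r^\top u|\le\big((k+o(N_j))\Delta^{1-2j}\big)^{1/2}\|\alpha\|\,\|u\|_V .
\]
By Cauchy--Schwarz, Lemma~\ref{lem:sum} with $\rho=a$, and \eqref{eq:small}, we have $p(\e^\top u)^2\le(k/k_*+o(1))\|u\|_V^2$. Together with Lemma~\ref{lem:trial}(i), this yields
\[
p(\e^\top\phi)^2\le(k/k_*+o(1))\|u\|_V^2+o(\eps_j)\|\alpha\|^2 .
\]
Also $0\le\|\phi\|^2-\|\alpha\|^2\le2\|u\|^2+o(\|\alpha\|^2)$. Since $\eps_j=O(\tau)$ and $V\ge2\omega\tau$ outside $X$, we have $\eps_j\|u\|^2=o(\|u\|_V^2)$.

Combine these estimates with \eqref{eq:expand} and \eqref{eq:Qlow}. For any real $z=O(\eps_j)$,
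\begin{align*}
\phi^\top(L-a-z)\phi&=Q(\phi)-p(\e^\top\phi)^2-z\|\phi\|^2\\
&\ge(\eps_j-z-o(\eps_j))\|\alpha\|^2-2\big((k+o(N_j))\Delta^{1-2j}\big)^{1/2}\|\alpha\|\,\|u\|_V\\
&\qquad+(1-k/k_*-o(1))\|u\|_V^2 .
\end{align*}
Recall that $1-k/k_*\ge\eta$. Minimizing over $\|u\|_V$ shows that the last expression is nonnegative for some
\[
z=\Big(N_j-\frac k{1-k/k_*}-o(N_j)\Big)\Delta^{1-2j}
\]
that does not depend on $U$ or $\phi$. Hence $\Lambda(k)\ge a+z$. Since $k/(1-k/k_*)=k+O(k^2/k_*)$, this proves \eqref{eq:stairs}.
\end{proof}

\begin{remark}
The argument needs no gap above the eigenvalue $a$, and it does not require the Fiedler vector to concentrate on a single vertex. Inequality \eqref{eq:Qlow} holds for every mixture of the vertices of $X$, while the construction needs \eqref{eq:Qup} for only one of them.
\end{remark}

\begin{proof}[\bf Proof of Corollary~\ref{cor}]
\emph{Proof of} (i). Let $j\ge1$ be least with $m_0d^{j-1}\ge4k$, and put $k'=\max\{k,\lceil2N_{j-1}\rceil\}$. Then $d^{j-1}$ and $k'$ are $O(k)$, and whp $k'\le N_j/2$ and $k'\ll k_*$. Theorem~\ref{thm:stairs} gives $\Lambda(k)\ge\Lambda(k')>a$. For the upper bound, Lemma~\ref{lem:form}(iii) and Theorem~\ref{thm:ext} give $\kappa(a)\le\kappa(\delta-C\sqrt d)=(1+o(1))k_*$.

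\smallskip
\emph{Proof of} (ii). The choice of $j_*$ ensures that $d^{j_*-1}\ll n/\sigma\ll k_*\ll d^{j_*}$. So Theorem~\ref{thm:stairs} applies to every $j\le j_*$, and its error term $O(k^2/k_*)$ is $o(N_j)$.

Let $j<j_*$, put $t=(\rho-a)/\eps_j$, and fix $0<\eta'<\eta$. By \eqref{eq:stairs}, $\Lambda(k)>\rho$ for $k=\lfloor(1-t-\eta')N_j\rfloor$. If $t\ge\eta'$, then $\Lambda(k)\le\rho$ for $k=\lfloor(1-t+\eta')N_j\rfloor$. If $t<\eta'$, use the next step of the staircase: for $k=\lceil(1+\eta')N_j\rceil$ we have $\Lambda(k)=a+(1+o(1))\eps_{j+1}\le\rho$. Since $\eta'$ is arbitrary, the first case follows.

In the second case, Theorem~\ref{thm:ext} covers $\rho\le\delta-C\sqrt d$. For the remaining $\rho$ we have $\kext(\rho)=(1+o(1))k_*$, and $\kappa(\rho)\le(1+o(1))k_*$ by monotonicity. For $k=\lfloor(1-\eta')k_*\rfloor$, Theorem~\ref{thm:stairs} gives $\Lambda(k)=a+(1+o(1))\eps_{j_*}>\rho$, which is the matching lower bound.

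\smallskip
\emph{Proof of} (iii). Put $M=\min\{\eps^{-\gamma},n\}$. Fix $\theta>0$, and suppose that $M^\theta\le n^{1-c}$. Let $j=\lfloor\theta\log M/\log d\rfloor$, which tends to infinity, and let $k=\lfloor N_j/2\rfloor$. Since $\Delta^2/d\asymp\ell$, Theorem~\ref{thm:stairs} gives
\[
k=M^{\theta+o(1)},\qquad\Lambda(k)-a=(\tfrac12+o(1))\eps_j=\ell^{-(1+o(1))j}=M^{-\theta/\gamma+o(1)}.
\]
For $\theta<1$ the last quantity exceeds $\eps$, so $\kappa(a+\eps)\ge M^{\theta+o(1)}$. Now let $\theta>1$. If $M^\theta\le n^{1/\theta}$, then $M=\eps^{-\gamma}$, and the same display gives $\kappa(a+\eps)\le M^{\theta+o(1)}$. Otherwise $\kappa(a+\eps)\le n\le M^{\theta^2}$. Letting $\theta\to1$ completes the proof.
\end{proof}

\section{Conclusion}

When the patch can be designed, a random graph has a Faber--Krahn problem with an explicit asymptotic solution in the ranges above. Well below the minimum degree, it suffices to protect the vertices of lowest degree. For $c_0\log n\le d\le n^{1-c_2}$, small patches are best grown sphere by sphere around one vertex, and patches of $o(n/\sqrt{d\log n})$ vertices can be viable only when $\rho$ exceeds the algebraic connectivity.

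Some crossover windows are not resolved here. Theorem~\ref{thm:stairs} does not give the leading term of $\Lambda(k)-a$ at the junctions $k=(1+o(1))N_j$. If a power of $d$ lies between the orders $k_*/\log n$ and $k_*$, we determine $\kappa(a)$ only up to a factor slightly larger than $\log n$. For $n^{1-o(1)}\le d\ll n$, the window of width $O(\sqrt d)$ below the minimum degree remains open. It would also be natural to ask the same question for random regular graphs, where no vertex of low degree is available as a center.

\end{document}
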